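# The lattice of tree-compositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the tree-compositions on a finite set form a lattice, and that a family is crossing exactly when the tree-compositions contained in it form a sublattice. Let $b$ be a crossing submodular function with $b(V)=0$ and non-empty base-polyhedron. Then the tree-compositions attaining a given finite value $b^\downarrow(Z)$ of the full truncation form a lattice, and so do the most violated conditions of a submodular flow problem confined by $b$. For a connected bipartite graph, the largest tree-compositions belonging to the graph form a supersolvable subdirect product of noncrossing partition lattices. Their number is at most the Catalan number $C_n$, where $n$ is the size of the smaller color class.

## 1 Introduction

Frank [5] introduced tree-compositions as certificates for full truncations, submodular flows and orientations. Frank and Király [6] showed how to find one optimal tree-composition. We ask what structure the set of *all* optimal tree-compositions has. For simpler certificates the answer is classical: the minimizers of a submodular function form a distributive lattice, and the optimal partitions in a lower truncation form a sublattice of the partition lattice (Narayanan [13]).

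In Section 2 we construct a lattice that plays for crossing families the role that the partition lattice plays for intersecting families. Section 3 extends Narayanan's theorem to full truncations and submodular flows, assuming a non-empty base-polyhedron. Section 4 describes the intervals among the tree-compositions of a fixed set and shows that they are shellable. In Section 5 we determine the building blocks of the lattice of optimal certificates in the bipartite orientation theorem of [6].

The closest earlier work, besides [6] and [13], comes from two other areas. The tree-compositions of a fixed set occur as two-level trees in Gan's work on dioperads [8], and for them our order is analogous to Vallette's operadic partition posets [15]. The homological part of Theorem 4.2, in characteristic zero, corresponds to Gan's theorem that the Lie bialgebra dioperad is Koszul; its dimensions were computed by Khoroshkin [10]. Section 5 is related to Lovász's tight cut decomposition [12] and to its refinement by Bowler et al. [3], in which cycles are kept whole. The scheme "split, unless the structure is prime or a cycle" goes back to decomposition theories such as [4]. To our knowledge the lattice property, the shelling and Theorem 5.1 are new.

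### 1.1 Definitions

Let $V$ be a finite set with $|V|\ge2$. Families consist of non-empty proper subsets of $V$. Two sets **cross** if all four regions of their Venn diagram are non-empty. A family is **cross-free** if no two members cross. It is a **crossing family** if it contains $X\cap Y$ and $X\cup Y$ for all members $X,Y$ with $X\cap Y\neq\emptyset$ and $X\cup Y\ne V$. A **$t\overline s$-set** contains $t$ and avoids $s$. A family is **$Z$-separating** if it contains a $t\overline s$-set for all $t\in Z$, $s\notin Z$.

A subpartition $\mathcal P$ **refines** $\mathcal Q$ if each member of $\mathcal P$ lies in a member of $\mathcal Q$. We write $\mathcal P\sqcup\mathcal Q$ for the finest subpartition refined by both. It arises by repeatedly uniting intersecting members.

Let $Z\subseteq V$. Take a partition of $V$ into **inner nodes**, contained in $Z$, and **outer nodes**, disjoint from $Z$. Take a directed tree on these nodes in which each edge goes from an outer node to an inner node. Each edge defines a set, the union of the nodes on the side of its head. The family $\mathcal T$ of these sets is a **tree-composition of** $Z=Z(\mathcal T)$. Counting the edges that point towards a node gives

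$$\sum_{X\in\mathcal T}\chi_X=\chi_Z+\Delta\chi_V,\qquad \Delta=(\text{number of outer nodes})-1. \tag{1}$$

For $Z=\emptyset$ and $Z=V$ the tree has one node and the family is empty. We count these as two different tree-compositions; unlike [6, Section 4], we do not admit partitions and co-partitions of $V$. In all other cases the family determines $Z$ and the tree.

The **branches** at a node $w$ are the subsets of $V$ given by the components of the tree minus $w$. Let $\mathcal T_v$ denote the subpartition formed by the branches at the node containing $v$. For $s\notin Z$, the subpartition $\mathcal T_s$ covers $Z$, and $\mathcal T=\bigcup_{s\notin Z}\mathcal T_s$. Complementing all members gives a tree-composition of $V-Z$ with the same branches.

We use the following result.

**Theorem 1.1** ([6, Theorem 2.1]). *For $\emptyset\ne Z\ne V$, the tree-compositions of $Z$ are exactly the inclusionwise minimal cross-free $Z$-separating families.*

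## 2 The main result

For tree-compositions $\mathcal T$ of $Z$ and $\mathcal T'$ of $Z'$, define

$$\mathcal T\le\mathcal T'\iff Z\subseteq Z'\text{ and }\mathcal T_s\text{ refines }\mathcal T'_s\text{ for every }s\notin Z'.$$

This is a partial order on the set $\mathcal L$ of all tree-compositions of subsets of $V$.

**Theorem 2.1.** *$\mathcal L$ is a lattice. The join $\mathcal T\vee\mathcal T'$ is a tree-composition of $Z\cup Z'$, the meet $\mathcal T\wedge\mathcal T'$ is a tree-composition of $Z\cap Z'$, and*

$$(\mathcal T\vee\mathcal T')_s=\mathcal T_s\sqcup\mathcal T'_s\quad(s\notin Z\cup Z'),\qquad(\mathcal T\wedge\mathcal T')_t=\mathcal T_t\sqcup\mathcal T'_t\quad(t\in Z\cap Z'). \tag{2}$$

*The union of two comparable tree-compositions is cross-free. Moreover, a family $\mathcal F$ is crossing if and only if the tree-compositions contained in $\mathcal F$ form a sublattice of $\mathcal L$.*

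**Proof:** The first claim allows us to deal with joins only.

**Claim 2.2.** *Complementation reverses the order.*

**Proof:** Let $\mathcal T\le\mathcal T'$ and $t\in Z$. We have to show that $\mathcal T'_t$ refines $\mathcal T_t$. A member of $\mathcal T'_t$ has the form $V-Y$, where $t\in Y\in\mathcal T'_s$ for some $s\notin Z'$. Let $X$ be the member of $\mathcal T_s$ containing $t$. Then $X\subseteq Y$. The set $V-X$ is the union of the nodes of a subtree of $\mathcal T$ avoiding $t$. Hence $V-Y\subseteq V-X$ lies in one member of $\mathcal T_t$. □

The next lemma uses the construction of [6, Lemma 2.2].

**Lemma 2.3.** *Let $\emptyset\neq Z\ne V$, and let $\mathcal F$ be a $Z$-separating crossing family. Then $\mathcal F$ contains a tree-composition $\mathcal T$ of $Z$ such that, for each $s\notin Z$, $\mathcal T_s$ refines every subpartition of $V-s$ that consists of members of $\mathcal F$ and covers $Z$.*

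**Proof:** For $s\notin Z$ and $t\in Z$, let $M(s,t)$ be the smallest $t\overline s$-set in $\mathcal F$. Form a subpartition $\mathcal F_s\subseteq\mathcal F$ from the sets $M(s,t)$, $t\in Z$, by repeatedly uniting intersecting sets. It refines every subpartition described in the lemma.

If $s'\notin Z\cup M(s,t)$, then $M(s',t)\subseteq M(s,t)$. So $M(s',t)$ avoids $s$, and the two sets are equal. Consequently,

$$\text{if }X\in\mathcal F_s\text{ and }s'\notin X\cup Z,\text{ then }X\text{ lies in a member of }\mathcal F_{s'}. \tag{3}$$

We show that $\mathcal G=\bigcup_s\mathcal F_s$ is cross-free. Let $X\in\mathcal F_s$ and $X'\in\mathcal F_{s'}$. By (3) we may assume that $s'\in X$ and $s\in X'$. Choose $t$ with $s'\in M(s,t)\subseteq X$. Then $M(s,t)\cup M(s',t)=V$, since otherwise their intersection would be a smaller $t\overline s$-set in $\mathcal F$. Thus $s\in M(s',t)$, so $M(s',t)\subseteq X'$ and $X\cup X'=V$.

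By Theorem 1.1, $\mathcal G$ contains a tree-composition $\mathcal T$ of $Z$. The members of $\mathcal T_s$ belong to $\mathcal G$ and avoid $s$, so $\mathcal T_s$ refines $\mathcal F_s$ by (3). □

Say that a set **fits** an outer node $w$ of $\mathcal T$ if it splits no branch at $w$. Let $\mathcal U(\mathcal T)$ be the family of sets that fit some outer node.

**Claim 2.4.** *$\mathcal U(\mathcal T)$ is a crossing family. We have $\mathcal T\le\mathcal T'$ if and only if $Z\subseteq Z'$ and $\mathcal T'\subseteq\mathcal U(\mathcal T)$.*

**Proof:** If two sets fit the same node, so do their intersection and union. Suppose that $Y$ fits $w$ and $Y'$ fits $w'\ne w$. Let $K$ be the branch at $w$ containing $w'$, and let $K'$ be the branch at $w'$ containing $w$. The sets $V-K$ and $V-K'$ are disjoint. The first contains $Y$ or $V-Y$, and the second contains $Y'$ or $V-Y'$. So $Y$ and $Y'$ do not cross.

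If $\mathcal T\le\mathcal T'$ and $s\notin Z'$, then each member of $\mathcal T'_s$ fits the node of $s$ in $\mathcal T$. This proves necessity.

For sufficiency let $s\notin Z'$ and $X\in\mathcal T_s$. Choose $t\in X$ in a node of $\mathcal T$ adjacent to the node of $s$. As $t\in Z\subseteq Z'$, some $Y\in\mathcal T'_s$ contains $t$. Let $Y$ fit $w$. If $s\notin w$, then $s$ and $t$ lie in the same branch at $w$, and $Y$ splits this branch. Hence $s\in w$, and therefore $X\subseteq Y$. □

If $X\in\mathcal T$, then $X$ or $V-X$ lies in a single branch at any given node. So $X$ crosses no member of $\mathcal U(\mathcal T)$. This proves the statement on comparable tree-compositions.

Now we construct the join. The cases $Z\cup Z'\in\{\emptyset,V\}$ are trivial. Otherwise consider the crossing family $\mathcal U=\mathcal U(\mathcal T)\cap\mathcal U(\mathcal T')$. For $s\notin Z\cup Z'$ it contains $\mathcal T_s\sqcup\mathcal T'_s$, which avoids $s$ and covers $Z\cup Z'$. Lemma 2.3 gives a tree-composition $\mathcal J\subseteq\mathcal U$ of $Z\cup Z'$ such that $\mathcal J_s$ refines $\mathcal T_s\sqcup\mathcal T'_s$ for all these $s$. By Claim 2.4, $\mathcal J$ is an upper bound of $\mathcal T$ and $\mathcal T'$, so $\mathcal J_s=\mathcal T_s\sqcup\mathcal T'_s$. This formula shows that $\mathcal J$ is the least upper bound. Meets follow from Claim 2.2.

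Let $\mathcal F$ be crossing and $\mathcal T,\mathcal T'\subseteq\mathcal F$. By (2), each member of the join arises by uniting intersecting members of $\mathcal F$ that avoid a common element. Hence it belongs to $\mathcal F$. The complements of the members of $\mathcal F$ also form a crossing family, which settles the meet. Conversely, $\{X\}$ is a tree-composition of $X$, and for crossing sets $X,Y$ formula (2) gives $\{X\}\vee\{Y\}=\{X\cup Y\}$ and $\{X\}\wedge\{Y\}=\{X\cap Y\}$. □

In the proof of Lemma 2.3, $\mathcal F_s$ also refines $\mathcal T_s$, so $\mathcal T=\mathcal G$. Thus $\mathcal G$ needs no pruning: it is itself the least tree-composition of $Z$ in $\mathcal F$.

## 3 Full truncations and submodular flows

Let $b:2^V\to\mathbb R\cup\{\infty\}$ be crossing submodular with $b(\emptyset)=b(V)=0$. Write $\tilde x(X)=\sum_{v\in X}x(v)$ and $b(\mathcal T)=\sum_{X\in\mathcal T}b(X)$. Throughout this section we assume that the base-polyhedron $B(b)=\{x:\tilde x\le b,\ \tilde x(V)=0\}$ is non-empty.

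The **full truncation** $b^\downarrow(Z)=\sup\{\tilde x(Z):x\in B(b)\}$ is submodular. For two nested sets on which it is finite, one vector $x\in B(b)$ attains both values [7]. If $b^\downarrow(Z)$ is finite, it is the minimum of $b(\mathcal T)$ over the tree-compositions of $Z$ ([5]; [6, Theorem 3.2]). We call the minimizers **optimal**.

For $x\in B(b)$, the sets with $\tilde x(X)=b(X)$ form a crossing family $\mathcal F_x$. By (1), every tree-composition $\mathcal T$ of $Z$ satisfies

$$b(\mathcal T)\ge\tilde x(Z),\quad\text{with equality if and only if }\mathcal T\subseteq\mathcal F_x. \tag{4}$$

Given also a digraph on $V$ with bounds $f\le g$, the **violation** of $\mathcal T$ is $\rho_f(Z)-\delta_g(Z)-b(\mathcal T)$. Here $\rho_f$ sums $f$ over the entering edges and $\delta_g$ sums $g$ over the leaving edges. Tree-compositions of positive violation are the certificates of infeasibility in [6, Theorem 4.1].

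**Theorem 3.1.** *Assume that $B(b)\neq\emptyset$.*

*(a) If $b^\downarrow(Z)$ is finite, then the optimal tree-compositions of $Z$ form a sublattice of $\mathcal L$.*

*(b) Let $\mathcal T^-(Z)$ and $\mathcal T^+(Z)$ be its least and greatest elements. If $Z\subseteq Z'$ and $b^\downarrow$ is finite on both sets, then $\mathcal T^-(Z)\le\mathcal T^-(Z')$ and $\mathcal T^+(Z)\le\mathcal T^+(Z')$.*

*(c) The tree-compositions of maximum violation form a sublattice of $\mathcal L$.*

**Proof:** Let $\mathcal T,\mathcal T'$ be optimal tree-compositions of $Z,Z'$, and suppose that

$$b^\downarrow(Z)+b^\downarrow(Z')=b^\downarrow(Z\cap Z')+b^\downarrow(Z\cup Z'). \tag{5}$$

Choose $x\in B(b)$ attaining $b^\downarrow$ on $Z\cap Z'$ and on $Z\cup Z'$. By (5) it attains $b^\downarrow$ on $Z$ and $Z'$ too, so $\mathcal T,\mathcal T'\subseteq\mathcal F_x$ by (4). By Theorem 2.1 their meet and join lie in $\mathcal F_x$. They are therefore optimal.

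Equation (5) holds whenever $Z\subseteq Z'$, which gives (a). It also shows that $\mathcal T^-(Z)\wedge\mathcal T^-(Z')$ is optimal for $Z$, so this meet equals $\mathcal T^-(Z)$. The argument for $\mathcal T^+$ is dual.

For (c), a tree-composition has maximum violation exactly when it is optimal and its set maximizes $(\rho_f-\delta_g)-b^\downarrow$. The function $\rho_f-\delta_g$ is supermodular and $b^\downarrow$ is submodular. Hence the maximizing sets are closed under intersection and union, and any two of them satisfy (5). □

Under our assumption, an infeasible submodular flow problem thus has a canonical certificate, the least tree-composition of maximum violation. By (b), the certificates $\mathcal T^-(Z)$ along any chain of sets have a cross-free union, although each is defined without reference to the chain.

**Remark 3.2.** The weight $b(\mathcal T)$ need not be submodular on $\mathcal L$. Take $V=\{s,1,2,3,4\}$ and $b=1$ on all non-empty proper subsets. The tree-compositions $\{12,34\}$ and $\{23,14\}$ have total weight 4, while their meet and join have total weight 5.

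## 4 Intervals

Fix a partition of $V$ into non-empty sets $S$ and $T$. Let $\mathcal L(S,T)$ be the lattice of tree-compositions of $T$. Its least element is $\mathbf 0=\{\{t\}:t\in T\}$ and its greatest element is $\mathbf 1=\{V-s:s\in S\}$. For $|S|=1$ it is the partition lattice of $T$. For $|T|=1$ it is the dual of the partition lattice of $S$.

A **cell** $(S_i,T_i)$ is a partition of $V$ whose classes, called **petals**, are divided into two non-empty groups $S_i$ and $T_i$. By taking unions of petals we regard the elements of $\mathcal L(S_i,T_i)$ as families on $V$.

**Lemma 4.1.** *For $\mathcal A\le\mathcal B$ in $\mathcal L(S,T)$ there are cells $(S_i,T_i)$ such that $(\mathcal C^i)_i\mapsto\bigcup_i\mathcal C^i$ is an isomorphism from $\prod_i\mathcal L(S_i,T_i)$ onto $[\mathcal A,\mathcal B]$, and the union is always disjoint. In particular, the petals in $T_i$ belong to $\mathcal A$, and the complements of the petals in $S_i$ belong to $\mathcal B$.*

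**Proof:** First let $\mathcal B=\mathbf 1$. For each outer node $w$ of $\mathcal A$, let $S_w$ consist of the singletons of $w$, and let $T_w$ consist of the branches at $w$.

Given $\mathcal C^w\in\mathcal L(S_w,T_w)$ for all $w$, replace each $w$ in the tree of $\mathcal A$ by the tree of $\mathcal C^w$. Attach each old edge $wu$ to the inner node of $\mathcal C^w$ that holds the branch containing $u$. Then contract all old edges. We obtain a tree whose outer nodes are those of the $\mathcal C^w$ and whose inner nodes are non-empty unions of inner nodes of $\mathcal A$. Its edges are those of the $\mathcal C^w$, and they define the same subsets of $V$ as before. Hence the union $\mathcal C=\bigcup_w\mathcal C^w$ is disjoint and belongs to $\mathcal L(S,T)$, with $\mathcal C_s=\mathcal C^w_s$ for $s\in w$. So the map is an order embedding into $[\mathcal A,\mathbf 1]$.

Conversely, let $\mathcal C\ge\mathcal A$. The family $\bigcup_{s\in w}\mathcal C_s$ consists of unions of petals of $(S_w,T_w)$, and it is cross-free and $T_w$-separating. By Theorem 1.1 it contains some $\mathcal C^w\in\mathcal L(S_w,T_w)$. The tree-composition $\bigcup_w\mathcal C^w$ is contained in $\mathcal C$, so it equals $\mathcal C$ by minimality.

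Complementation gives the lemma for $\mathcal A=\mathbf 0$. In general, $[\mathcal A,\mathcal B]\cong\prod_w[\mathbf 0,\mathcal B^w]$, and we apply this second case to each factor. □

An **EL-labelling** of a graded lattice labels the covers so that each interval has exactly one maximal chain with strictly increasing labels, and this chain is lexicographically first. If the rank is $r\geq1$, the order complex of the proper part is then homotopy equivalent to a wedge of $(r-2)$-spheres, one for each maximal chain with weakly decreasing labels [1, 2].

**Theorem 4.2.** *Let $p=|S|$ and $q=|T|$. The lattice $\mathcal L(S,T)$ is graded of rank $p+q-2$ and has an EL-labelling. For $p+q\ge3$, its proper part has the homotopy type of a wedge of*

$$\frac{((p+q-2)!)^2}{(p-1)!\,(q-1)!}$$

*spheres of dimension $p+q-4$.*

**Proof:** The lattice has one element if $p+q=2$, two if $p+q=3$, and more otherwise. So when Lemma 4.1 is applied to a cover, one cell has three petals and the others have two. Each cover is therefore given by one of two kinds of **moves**:

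- A **merge** replaces two disjoint members $P,P'$ by $P\cup P'$.
- A **split** replaces $V-(P\cup P')$ by $V-P$ and $V-P'$, where $P,P'$ are disjoint.

By (1), a merge reduces the number of inner nodes by one and keeps the number of outer nodes. A split increases the number of outer nodes by one and keeps the number of inner nodes. This gives the grading.

Order $V$ linearly and give a move the value $\max(\min P,\min P')$. List all moves as follows: first the merges by increasing value, then the splits by decreasing value, with ties broken in a fixed way. Label each cover by the position of its move in this list. Consecutive labels of a chain differ, and so do the labels of different covers of one element.

On the partition lattice of a $d$-element set, the values form the standard labelling [1]. Along a maximal chain they are distinct. One maximal chain is increasing and $(d-1)!$ are decreasing.

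An increasing maximal chain of $\mathcal L(S,T)$ performs all its merges first, so it passes through $\{T\}$. Its two parts are the increasing chains of a partition lattice and of a dual partition lattice. Hence there is exactly one such chain. Below $\{T\}$ it merges the two members with the smallest minima. Above $\{T\}$ it splits off the largest element of the only non-singleton outer node. At each step this is the first available move, so the chain is lexicographically first.

The same argument applies to a cell, with the petals ordered by their minima. The cells of an interval have no move in common, because the unions in Lemma 4.1 are disjoint. So the increasing chains of an interval correspond bijectively to tuples of increasing chains of its cells, and the same holds for decreasing chains. The unique increasing chain again always takes the first available move. Thus we have an EL-labelling.

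A decreasing maximal chain performs all its splits first. It then reaches a tree-composition $\mathcal K$ whose nodes are singletons, that is, a spanning tree of the complete bipartite graph on $S$ and $T$. By the proof of Lemma 4.1, $[\mathcal K,\mathbf 1]$ is a product of partition lattices on $d_{\mathcal K}(s)$ elements, $s\in S$. The dual statement holds for $[\mathbf 0,\mathcal K]$. Hence $\mathcal K$ accounts for $\prod_v(d_{\mathcal K}(v)-1)!$ decreasing chains. There are $\binom{p+q-2}{p-1}^2$ possible degree sequences $d$, and each belongs to $(p-1)!(q-1)!/\prod_v(d(v)-1)!$ spanning trees. Summing gives the formula. □

The tree-compositions of $T$ in an arbitrary crossing family need not form a graded lattice. Let $S=\{s_1,s_2\}$ and $T=\{t,t_1,t_2\}$. Take the members of $\mathbf 0$ and $\mathbf 1$, together with $\{t_1,t_2\}$, $\{t,t_1,s_1\}$ and $\{t,t_2,s_2\}$. This crossing family contains six tree-compositions of $T$, and their lattice has maximal chains of lengths 2 and 3.

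## 5 Orientations and foldings

Let $G=(S,T,E)$ be a connected bipartite graph with at least one edge. A **folding** of $G$ is an element of $\mathcal L(S,T)$ in which the ends of each edge of $G$ lie in adjacent nodes. In the language of [6], it belongs to the graph. Let $\mathcal M(G)$ be the set of foldings with the largest number of members. If $G$ is 2-edge-connected, this number is the minimum in-degree of $T$ over the strongly connected orientations of $G$ [6, Theorem 5.5]. So $\mathcal M(G)$ consists of the optimal certificates in that theorem.

Let $NC(r)$ be the lattice of noncrossing partitions of $r$ points on a circle. It is self-dual and graded of rank $r-1$, and it has $C_r=\frac1{r+1}\binom{2r}r$ elements [11]. It is also **supersolvable** [9, 14]: it has a maximal chain that generates a distributive sublattice together with any other chain.

We say that a lattice is **of type NC** if it has a cover-preserving lattice embedding into some $NC(r_1)\times\dots\times NC(r_k)$, $k\geq0$, whose image contains all tuples of the form $(1,\dots,1,\pi,0,\dots,0)$. In particular, it is a subdirect product of these factors.

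**Theorem 5.1.** *For a connected bipartite graph $G=(S,T,E)$ with $E\neq\emptyset$, the set $\mathcal M(G)$ is a sublattice of $\mathcal L(S,T)$, and it is of type NC. It is graded and supersolvable, and*

$$|\mathcal M(G)|\le C_{\min(|S|,|T|)}.$$

*For a cycle of length $2r$ we have $\mathcal M(G)\cong NC(r)$, so the bound is attained.*

**Proof:** Parallel edges are irrelevant, and we delete them whenever they arise. Call $X\subseteq V$ **closed** if it contains all neighbors of $X\cap S$. An element of $\mathcal L(S,T)$ is a folding exactly when its members are closed. Indeed, the tree path from an outer node to an inner node has a backward edge unless it has length one.

Put $b=-1$ on the non-empty proper closed sets, $b(\emptyset)=b(V)=0$, and $b=\infty$ elsewhere. This function is crossing submodular. As $G$ is connected, $B(b)$ contains the vector equal to $d_G$ on $S$ and to $-d_G$ on $T$. The optimal tree-compositions of $T$ are the elements of $\mathcal M(G)$, so these form a sublattice by Theorem 3.1.

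Choose $x\in B(b)$ with $\tilde x(T)=b^\downarrow(T)$, and put $y(X)=-\tilde x(X)$. Then

$$y(V)=0,\qquad y(X)\ge1\ \text{ for every non-empty proper closed set }X. \tag{6}$$

Call $X$ **positive** if it is closed and $y(X)=1$, **negative** if $V-X$ is positive, and **signed** in either case. By (4), $\mathcal M(G)$ consists of the tree-compositions of $T$ with positive members. Exchanging $S$ with $T$, and $y$ with $-y$, exchanges the two signs.

Call $G$ **elementary** if (6) holds for $y(X)=|X\cap T|-|X\cap S|$. Then by (1) a folding has at most $|T|=|S|$ members, with equality exactly when $y=1$ on all of them. The folding $\mathbf 0$ attains equality. For elementary graphs we may therefore use this $y$, and we always do. If such a graph has more than two vertices, then (6) shows that all degrees are at least two.

We need three properties of signed sets.

- **(P1)** Signed sets induce connected subgraphs. Indeed, the components of a closed set are closed, so (6) applies to each of them.
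- **(P2)** If $X,Y$ have the same sign, $X\cap Y\neq\emptyset$ and $X\cup Y\ne V$, then $X\cap Y$ and $X\cup Y$ have this sign too. This follows from (6) and the modularity of $y$.
- **(P3)** Contracting the classes of a partition of $V$ into signed sets gives an elementary graph, whose positive sets are the positive unions of classes. Indeed, an edge between two classes has its $S$-end in a negative class and its $T$-end in a positive class. So the contracted graph is bipartite, and it inherits its closed sets and $y$ from $G$.

Apply Lemma 4.1 to two comparable elements of $\mathcal M(G)$. The petals in $T_i$ are positive and those in $S_i$ are negative. By (P3),

$$\text{every interval of }\mathcal M(G)\text{ is a product of lattices }\mathcal M(G_i)\text{ with }G_i\text{ elementary.} \tag{7}$$

Products of lattices of type NC are of type NC. So in proving that $\mathcal M(G)$ is of type NC we may assume that $G$ is elementary.

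A **ring** is a partition of $V$ into at least six signed sets, its petals, whose contraction is a cycle. The signs alternate around a ring. A signed set is **divided** if it is the union of three consecutive petals of a ring with six petals. This property is preserved by complementation. A signed set $X$ is **non-trivial** if $1<|X|<|V|-1$.

**Claim 5.2.** *Let $X,Y,Y'$ be pairwise intersecting positive sets. If $X$ is undivided, then $X\cap Y\cap Y'\ne\emptyset$.*

**Proof:** Otherwise $A=X\cap Y$, $A'=X\cap Y'$ and $C=Y\cap Y'$ are disjoint non-empty closed sets, and

$$y(X\cup Y\cup Y')=3-y(A)-y(A')-y(C)\le0.$$

By (6), $X\cup Y\cup Y'=V$ and $A,A',C$ are positive. Hence $N=V-(Y\cup Y')$, $D=V-(X\cup Y')$ and $D'=V-(X\cup Y)$ are negative. Since $X,Y,Y'$ are closed, no edge joins $N$ to $C$, $D$ to $A'$, or $D'$ to $A$. By (P3), contracting the six sets gives a subgraph of the cycle $A,N,A',D',C,D$ with all degrees at least two. So they form a ring, and $X=A\cup N\cup A'$ is divided. □

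**Claim 5.3.** *If $G$ has a non-trivial signed set and is not a cycle, then it has an undivided non-trivial signed set.*

**Proof:** We may assume that a ring exists. Among the rings with the most petals, choose one having a petal $P$ of maximum size. As $G$ is not a cycle, $P$ is non-trivial. By symmetry let $P$ be positive, and write the ring as $P,Q_1,P_1,\dots,P_{r-1},Q_r$.

Suppose that $P=A\cup N\cup A'$ for a ring $A,N,A',D',C,D$. Then $D$ and $D'$ are negative. The neighbors of $P$ lie in $(Q_1\cup Q_r)\cap(D\cup D')$, and each of these four sets contains a neighbor of $P$.

Case 1: Neither $D$ nor $D'$ meets both $Q_1$ and $Q_r$. We may assume that $D$ avoids $Q_r$ and $D'$ avoids $Q_1$. Then the edges leaving $P$ join $A$ to $Q_1$ or $A'$ to $Q_r$. Replacing $P$ by $A,N,A'$ gives a longer ring, a contradiction.

Case 2: $D$, say, meets both $Q_1$ and $Q_r$. It is connected and avoids $P$, so it meets every $Q_j$. By (P2), $W=D\cup Q_1\cup\dots\cup Q_r$ is negative. The connected set $V-W$ contains $P$ but no neighbor of $P$, so $V-W=P$. Hence the connected set $C\cup D'$ lies in $\bigcup_jQ_j$, and so in a single $Q_j$. It contains a neighbor of $P$, so we may assume that $j=r$.

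Move $C\cup D'$ from $Q_r$ to $P$. The new classes are the positive set $V-D$ and the set $Q_r\cap D$, which is negative by (P2). The set $V-D$ is adjacent to no $P_j$, since both are positive. It is adjacent to no $Q_j$ with $1<j<r$, since $P$ and $Q_r$ are not. By (P3), the contraction is a subgraph of the same cycle with all degrees at least two. We have obtained a ring with a larger petal, a contradiction. □

A non-empty set $B\subseteq S$ is a **barrier** if all components of $G-B$ are positive. Let $B,B'$ be intersecting barriers. By (P2), the non-empty intersections of components of $G-B$ with components of $G-B'$ are positive. By (P1) they are the components of $G-(B\cup B')$. In particular, $B\cup B'$ is a barrier.

A partition of $S$ into barriers is **noncrossing** if, for any two classes $B\ne B'$, the class $B'$ lies in one component of $G-B$. Let $\sigma(\mathcal T)$ denote the partition of $S$ into the outer nodes of $\mathcal T$.

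**Claim 5.4.** *The map $\sigma$ is a bijection from $\mathcal M(G)$ onto the noncrossing partitions of $S$ into barriers. We have $\mathcal T\le\mathcal T'$ if and only if $\sigma(\mathcal T')$ refines $\sigma(\mathcal T)$, and $\sigma(\mathcal T\vee\mathcal T')$ is the common refinement of $\sigma(\mathcal T)$ and $\sigma(\mathcal T')$.*

**Proof:** The branches at an outer node $B$ are disjoint positive sets, so they are the components of $G-B$. Together with (2), this gives everything except surjectivity.

Given a noncrossing partition into barriers, let $\mathcal K$ consist of the components of $G-B$ for all classes $B$. Since $y(V-B)=|B|$, we have $|\mathcal K|\le|S|$. Clearly $\mathcal K$ is $T$-separating.

For classes $B\ne B'$, let $K\supseteq B'$ and $K'\supseteq B$ be components of $G-B$ and $G-B'$, respectively. Every other component of $G-B$ avoids $B'$ and has a neighbor in $B$, so it lies in $K'$. Thus $V-K$ and $V-K'$ are disjoint. As in Claim 2.4, it follows that $\mathcal K$ is cross-free.

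By Theorem 1.1, $\mathcal K$ contains some $\mathcal T\in\mathcal M(G)$. As $|\mathcal T|=|S|$, we have $\mathcal T=\mathcal K$. Its members split no class and separate any two classes, so the classes are its outer nodes. □

If $G$ is a cycle of length $2r$, every non-empty subset of $S$ is a barrier, and Claim 5.4 gives $\mathcal M(G)\cong NC(r)$. If $G$ has no non-trivial signed set, the only barriers are $S$ and the singletons. Then $\mathcal M(G)$ has one element or is $NC(2)$.

In the remaining case Claim 5.3 gives an undivided non-trivial positive set $X$. Put

$$\mathcal E=\{X\}\cup\{\{t\}:t\in T-X\}\cup\{V-s:s\in S\cap X\}.$$

This is an element of $\mathcal M(G)$ other than $\mathbf 0$ and $\mathbf 1$. The classes of $\sigma(\mathcal E)$ are $S-X$ and the singletons of $S\cap X$.

**Lemma 5.5.** *The map $\mathcal T\mapsto(\mathcal T\wedge\mathcal E,\ \mathcal T\vee\mathcal E)$ is an injective lattice homomorphism on $\mathcal M(G)$.*

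**Proof:** Say that a set **leaves** $X$ if it is not contained in $X$. We first show that $\sigma(\mathcal T\wedge\mathcal E)$ arises from $\sigma(\mathcal T)$ by uniting all classes that leave $X$ into one class $R$. This partition is the finest common coarsening of $\sigma(\mathcal T)$ and $\sigma(\mathcal E)$. By Claim 5.4 it suffices to check that it is a noncrossing partition into barriers.

The set $R$ is the union of the barrier $S-X$ and of barriers meeting it. So $R$ is a barrier, and the components of $G-R$ are the non-empty intersections of components belonging to these barriers. A class $B\subseteq X$ lies in one component for each of them, hence in one component of $G-R$. Also, $R$ lies in the component of $G-B$ that contains the connected set $V-X$. This completes the check.

The classes of $\sigma(\mathcal T\vee\mathcal E)$ are the singletons of $S\cap X$ and the non-empty sets $B-X$, $B\in\sigma(\mathcal T)$. Therefore

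$$|\sigma(\mathcal T\wedge\mathcal E)|+|\sigma(\mathcal T\vee\mathcal E)|=|\sigma(\mathcal T)|+|\sigma(\mathcal E)|. \tag{8}$$

Next we prove that

$$\text{if two intersecting barriers }B,B'\text{ leave }X,\text{ then }B\cap B'\text{ leaves }X. \tag{9}$$

Suppose that $B\cap B'\subseteq X$, and let $W$ be the component of $G-(B\cap B')$ containing $V-X$. Each vertex and each edge of $G-(B\cap B')$ belongs to $G-B$ or to $G-B'$. Hence $W=Y_1\cup\dots\cup Y_m$, where each $Y_j$ is a component of one of these two graphs and, for $j>1$, meets $W_{j-1}=Y_1\cup\dots\cup Y_{j-1}$. All $W_j$ are positive by (P2). Since $W\cup X=V$, we get $y(W\cap X)=2$.

On the other hand, $Y_j\cup X\ne V$, because $B$ and $B'$ leave $X$. So $Y_j\cap X$ is empty or positive. If $W_{j-1}\cap X$ and $Y_j\cap X$ are both non-empty, they intersect by Claim 5.2. By induction and (P2), every $W_j\cap X$ is empty or positive. This contradiction proves (9).

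The map $\mathcal T\mapsto\mathcal T\wedge\mathcal E$ preserves meets. To see that it preserves joins, let $s_1,s_2$ lie in a common class of both $\sigma(\mathcal T\wedge\mathcal E)$ and $\sigma(\mathcal T'\wedge\mathcal E)$. We must show that they lie in a common class of $\sigma((\mathcal T\vee\mathcal T')\wedge\mathcal E)$; the converse follows from monotonicity.

Let $B_i\in\sigma(\mathcal T)$ and $B'_i\in\sigma(\mathcal T')$ contain $s_i$. There is nothing to prove if $B_1=B_2$ and $B'_1=B'_2$. So assume, by symmetry, that $B'_1\ne B'_2$. Then both of these leave $X$. The classes $B_1$ and $B_2$ also leave $X$: otherwise $B_1=B_2\subseteq X$, and the barriers $B'_1\cup B_1$ and $B'_2$ violate (9). By (9), the classes $B_1\cap B'_1$ and $B_2\cap B'_2$ of $\sigma(\mathcal T\vee\mathcal T')$ leave $X$. Hence they are united, as required.

Exchanging $S$ with $T$ and $X$ with $V-X$ shows, by Claim 2.2, that $\mathcal T\mapsto\mathcal T\vee\mathcal E$ is a homomorphism too. Finally, if $\mathcal T$ and $\mathcal T'$ have the same image, then so does $\mathcal T\wedge\mathcal T'$. By (8) their three partitions have equally many classes. Claim 5.4 gives $\mathcal T=\mathcal T\wedge\mathcal T'=\mathcal T'$. □

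We now use induction on $|\mathcal M(G)|$. By (7), the smaller intervals $L'=[\mathbf 0,\mathcal E]$ and $L''=[\mathcal E,\mathbf 1]$ of $\mathcal M(G)$ are of type NC. Lemma 5.5 identifies $\mathcal M(G)$ with a sublattice of $L'\times L''$ that contains $L'\times\{0\}$ and $\{1\}\times L''$.

Let $(u,v)<(u',v')$ be a cover in this sublattice. For $u\le c\le u'$ and $v\le d\le v'$, the elements

$$(c,v)=(u,v)\vee(c,0)\qquad\text{and}\qquad(u',d)=(u',v')\wedge(1,d)$$

belong to the sublattice and lie between $(u,v)$ and $(u',v')$. So only one coordinate changes, and it changes by a cover. Composing with the embeddings of $L'$ and $L''$ shows that $\mathcal M(G)$ is of type NC.

It remains to draw the consequences for an arbitrary connected bipartite graph $G$. The embedding into $\prod_iNC(r_i)$ shows that $\mathcal M(G)$ is graded of rank $\sum_i(r_i-1)$. Traversing the distinguished maximal chains of the factors one after another gives a maximal chain of $\mathcal M(G)$. Together with any other chain it generates a sublattice of a product of distributive lattices. Hence $\mathcal M(G)$ is supersolvable.

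All elements of $\mathcal M(G)$ have equally many nodes. By the description of the moves in Theorem 4.2, each step up in $\mathcal M(G)$ therefore increases the number of outer nodes and decreases the number of inner nodes. Thus $\sum_i(r_i-1)\le\min(|S|,|T|)-1$. The Catalan numbers are log-convex and $C_1=1$, so $C_rC_{r'}\le C_{r+r'-1}$. We conclude that

$$|\mathcal M(G)|\le\prod_iC_{r_i}\le C_{\min(|S|,|T|)}.\qquad\square$$

**Remark 5.6.** The subdirect product cannot be replaced by a direct product, since every finite distributive lattice occurs as $\mathcal M(G)$. Given a finite poset $P$, take vertices $s_i,t_i$ for $i\in P$ and two further vertices $s_0,t_0$. Join $s_j$ to $t_i$ whenever $i\le j$ in $P$, join $s_0$ to all of $T$, and join $t_0$ to all of $S$. This graph is elementary. Its barriers are the singletons and the sets $S-\{s_i:i\in I\}$, where $I$ is an ideal of $P$. By Claim 5.4, $\mathcal M(G)$ is the lattice of ideals of $P$.

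## References

[1] A. Björner. Shellable and Cohen–Macaulay partially ordered sets. *Trans. Amer. Math. Soc.*, 260:159–183, 1980.

[2] A. Björner and M. L. Wachs. Shellable nonpure complexes and posets I. *Trans. Amer. Math. Soc.*, 348:1299–1327, 1996.

[3] N. Bowler, F. Gut, M. Hatzel, K. Kawarabayashi, I. Muzi, and F. Reich. Decomposition of (infinite) digraphs along directed 1-separations. arXiv:2305.09192, 2023.

[4] W. H. Cunningham and J. Edmonds. A combinatorial decomposition theory. *Canad. J. Math.*, 32:734–765, 1980.

[5] A. Frank. Orientations of graphs and submodular flows. *Congressus Numerantium*, 113:111–142, 1996.

[6] A. Frank and Cs. Király. Tree-compositions and submodular flows. Technical Report TR-2010-12, Egerváry Research Group, Budapest, 2010.

[7] S. Fujishige. *Submodular Functions and Optimization*. Second edition, Elsevier, 2005.

[8] W. L. Gan. Koszul duality for dioperads. *Math. Res. Lett.*, 10:109–124, 2003.

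[9] P. Hersh. *Decomposition and Enumeration in Partially Ordered Sets*. PhD thesis, MIT, 1999.

[10] A. Khoroshkin. Input/output coloring and Gröbner basis for dioperads. arXiv:2602.20069, 2026.

[11] G. Kreweras. Sur les partitions non croisées d'un cycle. *Discrete Math.*, 1:333–350, 1972.

[12] L. Lovász. Matching structure and the matching lattice. *J. Comb. Theory, Ser. B*, 43:187–222, 1987.

[13] H. Narayanan. The principal lattice of partitions of a submodular function. *Linear Algebra Appl.*, 144:179–216, 1991.

[14] R. P. Stanley. Supersolvable lattices. *Algebra Universalis*, 2:197–217, 1972.

[15] B. Vallette. Homology of generalized partition posets. *J. Pure Appl. Algebra*, 208:699–725, 2007.
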